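# CONDITIONING AND THE LIMITS OF ACCELERATING THE GAUSS-NEWTON METHOD UNDER HÄUSSLER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares problems of unrestricted dimension that satisfy Häussler's condition with constant $\kappa\in(0,1)$, together with nondegenerate majorant and center majorant conditions. For the systems whose initial derivative has condition number at most $e^{\theta N}$, we prove that every algorithm using $N$ evaluations has worst-case error at least $\beta\rho^{N+o(N)}$. Here $\beta$ is the length of the first Gauss-Newton step and $\rho=\rho(\kappa,\theta)$ is explicit. Under a uniform smoothness assumption this rate is attained as $\beta\to0$. It equals the Gauss-Newton rate $\kappa$ exactly when $\theta\ge\pi/2$. Without a bound on the condition number, the minimax error is asymptotic to $\beta\kappa^N/(1-\kappa^2)$ as $\beta\to0$.

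**MSC 2020.** 65H10, 65K10, 65Y20, 41A10.

**Keywords.** Gauss-Newton method, majorant condition, optimal error estimates, lower bounds, condition number.

## 1. INTRODUCTION

Let $F$ be a continuously differentiable map from an open set $D\subseteq\mathbb R^n$ to $\mathbb R^m$. A *least squares solution* of $F(x)=0$ is a stationary point of $\|F\|^2$. The Gauss-Newton method approximates one by

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\dots.\tag{1.1}$$

Put $r(x)=(I-F'(x)F'(x)^\dagger)F(x)$. Häussler [6] analysed (1.1) under the condition

$$\|F'(y)^\dagger r(x)\|\le\kappa\|x-y\|,\qquad x,y\in D,\tag{1.2}$$

with $\kappa<1$. His theorem was refined in [2, 7, 8], and Gonçalves and Oliveira [5] recast it in terms of a majorant function. Argyros and George [1] added a center majorant, seeking tighter error estimates at the same computational cost.

We ask how tight such estimates can become if the method itself may be changed. The cost is the number $N$ of evaluations of $(F,F')$.

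A large gain might be expected. For smooth $F$ with injective derivative, the linearization of (1.1) at a solution has real spectrum in $[-\kappa,\kappa]$. This suggests the Chebyshev rate $\kappa/(1+\sqrt{1-\kappa^2})$. However, the linearization is self-adjoint for the inner product defined by $F'^*F'$, while the error is Euclidean. The hypotheses of [1, 5] do not bound the distortion between these two norms, and we determine its effect.

For $0<\kappa<1$ and $\theta>0$, let $\nu=\min\{1,2\theta/\pi\}$ and let $\psi>0$ be the unique solution of

$$(1+\nu^2)\cosh\psi+\frac{1-\nu^2}{\cosh\psi}=\kappa+\frac1\kappa.\tag{1.3}$$

Define

$$\gamma=\frac{1-\nu^2}{2\nu}\tanh\psi,\qquad \rho=\rho(\kappa,\theta)=\exp(-\psi+\nu\arctan\gamma).\tag{1.4}$$

Write $\beta=\|x_1-x_0\|$. Under the hypotheses (H) of Section 3, with unrestricted dimensions, we prove the following.

- On systems with $\|F'(x_0)\|\|F'(x_0)^\dagger\|\le e^{\theta N}$, every algorithm, even a randomized one, has worst-case error at least $c\beta N^{-1/2}\rho^N$ for large $N$. The examples are quadratic systems.
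- On uniformly smooth systems, a fixed linear combination of Gauss-Newton iterates attains the rate $\rho$ as $\beta\to0$.
- We have $\rho=\kappa$ if and only if $\theta\ge\pi/2$. This threshold does not depend on $\kappa$ or on the majorants.
- With no bound on the condition number, the minimax error is at least $\beta\kappa^N/(1-\kappa^2)$, and this is exact as $\beta\to0$.

Lower bounds from tridiagonal chains are classical [9], and so is the optimality of the rate $\kappa$ for general contractions in high dimension; see [13, 11]. General contractions lack the gradient structure of least squares. The randomized bounds for linear systems in [4, 12] depend on the condition number of the system matrix, and have no parameter for the distortion above. The closest work on Gauss-Newton methods is that of Yudin and Gasnikov [16], who treat span-restricted methods under smoothness, Polyak-Łojasiewicz or convexity hypotheses. We know of no earlier appearance of (1.4) or of the threshold $\pi/2$.

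Our random rotations follow an idea used in [15]. The splitting of polynomials in Proposition 3.6 is suggested by [3, 10].

Section 2 collects the tools. Section 3 proves the lower and upper bounds. Section 4 discusses special cases.

## 2. BACKGROUND

Norms are Euclidean or the induced operator norms. We write $U(x,R)$ for an open ball and $\operatorname{cond}A=\|A\|\|A^\dagger\|$. For injective $A$ we have $A^\dagger=(A^*A)^{-1}A^*$. We use von Neumann's inequality: if $\|Y\|\le1$ and $\Psi$ is holomorphic near the closed unit disc, then $\|\Psi(Y)\|\le\max_{|y|\le1}|\Psi(y)|$.

An *$N$-evaluation algorithm* knows $x_0$, the dimensions and all parameters of the problem class. It evaluates $(F,F')$ at $N$ adaptively chosen points and returns a point $\hat x$. Its choices are arbitrary measurable functions of earlier answers and a random seed. Its *error* is the root mean square distance from $\hat x$ to the set of least squares solutions in $D$.

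The first lemma uses the Gram matrix of the Szegő kernel at the nodes of sinc approximation [14].

**Lemma 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1$, and let $\Psi$ be holomorphic near the closed unit disc. Then there are a complex matrix $Y$ with $\|Y\|\le1$ and a positive definite $A_0$ such that $A_0YA_0^{-1}$ is skew-Hermitian, $\operatorname{cond}A_0\le e^{\pi^2/(4\eta)}$, and*

$$\|\Psi(Y)\|\ge c_0e^{\pi^2/(4\eta)}\Big|\eta\sum_{j\in\mathbb Z}(-1)^j\Big(\frac{\sin j\eta}{j\eta}\Big)^2\Psi(i\tanh j\eta)\Big|.\tag{2.1}$$

*Proof.* On $\ell^2(\mathbb Z)$ let $G_{jl}=\operatorname{sech}((j-l)\eta)$ and $\Delta=\operatorname{diag}(i\tanh j\eta)$. The matrix $G-\Delta^*G\Delta$ has entries $\operatorname{sech}(j\eta)\operatorname{sech}(l\eta)$, so it is positive semidefinite. By Poisson summation, the symbol of $G$ is

$$g(\vartheta)=\sum_j\operatorname{sech}(j\eta)e^{ij\vartheta}=\frac\pi\eta\sum_l\operatorname{sech}\frac{\pi(\vartheta+2\pi l)}{2\eta}.$$

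Thus $\frac\pi\eta\operatorname{sech}\frac{\pi^2}{2\eta}\le g\le1+\frac\pi\eta$, which gives $\operatorname{cond}G\le e^{\pi^2/(2\eta)}$.

Let $G_q,\Delta_q$ be the sections with indices $|j|\le q$. Then $Y_q=G_q^{1/2}\Delta_qG_q^{-1/2}$ and $A_0=G_q^{-1/2}$ have all the required properties except possibly (2.1). Since $\Delta$ is diagonal and finitely supported sequences are dense, $\|\Psi(Y_q)\|$ increases to $\|G^{1/2}\Psi(\Delta)G^{-1/2}\|$.

Put $v_j=\sin(j\eta)/(j\eta)$, with $v_0=1$, and $u_j=(-1)^jv_j$. Both vectors have squared norm $\pi/\eta$. The Fourier series of $v$ is supported in $|\vartheta|\le\eta$, where $g\ge\frac\pi\eta\operatorname{sech}\frac\pi2$. That of $u$ is supported in $|\vartheta-\pi|\le\eta$, where $g\le C\eta^{-1}e^{-\pi^2/(2\eta)}$. Hence

$$\|G^{1/2}u\|\,\|G^{-1/2}v\|\le C'\eta^{-1}e^{-\pi^2/(4\eta)},$$

with absolute constants $C,C'$. The sum in (2.1) is $\langle\Psi(\Delta)u,v\rangle$. So (2.1) holds for $Y=Y_q$ with $q$ large. ∎

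**Lemma 2.2.** *Let $\psi>0$, $0<\nu<1$, $\tau=(1-\nu^2)/(1+\nu^2)$, and*

$$dm_\psi=\frac{\sinh\psi\,d\vartheta}{2\pi(\cosh\psi-\cos\vartheta)},\qquad|\vartheta|\le\pi.$$

*If $u$ is holomorphic near $\{|\zeta|\ge1\}\cup\{\infty\}$, then $\log|u(e^\psi)|\le\int\log|u(e^{i\vartheta})|\,dm_\psi$. Moreover,*

$$m_\psi\{|\cos\vartheta|<\tau\}=\frac2\pi\arctan\Big(\frac{1-\nu^2}{2\nu}\tanh\psi\Big).$$

*Proof.* The first assertion is the Poisson inequality. For the second, use the primitive $\pi^{-1}\arctan(\coth\frac\psi2\tan\frac\vartheta2)$. The set in question is $\{\nu<|\tan\frac\vartheta2|<1/\nu\}$. ∎

## 3. SEMI-LOCAL ERROR ANALYSIS

Fix $\kappa\in(0,1)$, $0<R<\infty$, and continuously differentiable functions $f_0,f:[0,R)\to\mathbb R$. Let $D=U(x_0,R)$. The hypotheses (H) are the following.

$(h_1)$ Condition (1.2) holds and $\beta=\|F'(x_0)^\dagger F(x_0)\|>0$.

$(h_2)$ $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x_0)$ on $D$.

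$(h_3)$ Whenever $\|x-x_0\|+\|y-x\|<R$,

$$\|F'(x_0)^\dagger\|\|F'(x)-F'(x_0)\|\le f_0'(\|x-x_0\|)-f_0'(0),$$
$$\|F'(x_0)^\dagger\|\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|).$$

$(h_4)$ $f_0(0)=f(0)=0$, $f_0'(0)=f'(0)=-1$ and $f_0'\le f'$.

$(h_5)$ $f_0'$ and $f'$ are convex and strictly increasing, and the right derivative $L_0=D^+f_0'(0)$ is positive.

$(h_6)$ For some $\lambda>0$ with $\lambda\ge-\kappa f'(\beta)$, the function $h(t)=\beta+\lambda t+f(t)$ has a zero in $(0,R)$. Its smallest zero is denoted by $t^*$.

We call $\beta$ *admissible* if $(h_6)$ holds. Every small $\beta$ is admissible, with $\lambda=\kappa$.

**Remark 3.1.** These are the first six hypotheses of [1], for $\kappa>0$, with the nondegeneracy condition $L_0>0$ added. That condition holds for the Lipschitz and Smale majorants.

We omit hypothesis $(h_7)$ of [1], which cannot hold here as printed. At $s=0$, $t=u=t^*$ it requires $(f(t^*)+t^*)/f_0'(t^*)\ge0$. But the numerator is positive and $f_0'(t^*)\le f'(t^*)\le-\lambda$. For convergence we therefore rely on [5]. □

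Let $E_N(\beta,\chi)$ be the infimum, over $N$-evaluation algorithms, of the worst error over all systems, in all dimensions, that satisfy (H) and $\operatorname{cond}F'(x_0)\le\chi$. We allow $\chi=\infty$.

For $\Gamma\ge0$, define $E_N^\Gamma(\beta,\chi)$ in the same way for the subclass of $C^2$ systems with

$$\|F'(x_0)^\dagger\|^2\,\|F(x_0)\|\,\|F''(x)-F''(x_0)\|\le\Gamma\|x-x_0\|,\qquad x\in D.\tag{3.1}$$

Quadratic systems satisfy (3.1) with $\Gamma=0$. Clearly $E_N^0\le E_N^\Gamma\le E_N$.

We first record what (1.1) achieves.

**Proposition 3.2.** *Under* (H), *the iterates* (1.1) *converge to a least squares solution $x^*\in D$, and*

$$\|x_N-x^*\|\le\lambda^{-1/\kappa}\frac{\beta\kappa^N}{1-\kappa}.$$

*Proof.* Let $t_0=0$ and $t_{k+1}=t_k-h(t_k)/f'(t_k)$. Put $u_k=-f'(t_k)$ and $d_k=\|x_{k+1}-x_k\|$. By [5, Theorem 3 and Proposition 9], $t_k$ increases to $t^*$, the iterates converge to a least squares solution, and

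$$d_k\le t_{k+1}-t_k,\qquad\|F'(x_k)^\dagger\|\le\|F'(x_0)^\dagger\|/u_k.$$

Also $u_0=1$, and $u_k\ge\lambda$ because $h'(t^*)\le0$.

The vector $F(x_{k+1})-r(x_k)$ is the linearization error of step $k$. By $(h_3)$ and the convexity of $f'$,

$$\|F'(x_0)^\dagger\|\|F(x_{k+1})-r(x_k)\|\le d_k\int_0^1\big[f'(t_k+s(t_{k+1}-t_k))-f'(t_k)\big]ds\le\frac{d_k}2(u_k-u_{k+1}).$$

Now (1.2) and Bernoulli's inequality give

$$d_{k+1}\le\Big(\kappa+\frac{u_k-u_{k+1}}{2u_{k+1}}\Big)d_k\le\kappa\Big(\frac{u_k}{u_{k+1}}\Big)^{1/\kappa}d_k.$$

Hence $d_k\le\lambda^{-1/\kappa}\beta\kappa^k$. Sum over $k\ge N$. ∎

For the lower bounds we realize linear fixed point problems as quadratic systems.

**Lemma 3.3.** *Let $\beta$ be admissible and $\|b\|=\beta$. Let $A$ be positive definite with smallest eigenvalue $1$. Suppose that $\|K\|<\kappa$ and that $H=A^2K$ is symmetric. For all small $\epsilon>0$, the system*

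$$F(x)=\Big(A(x-b),\ \frac1\epsilon-\frac\epsilon2\langle Hx,x\rangle\Big),\qquad x_0=0,$$

*satisfies* (H), *and $\operatorname{cond}F'(0)=\operatorname{cond}A$. All its least squares solutions in $D$ lie within $O(\epsilon^2)$ of $(I-K)^{-1}b$. These estimates depend on $A$ and $K$ only through their norms.*

*Proof.* The derivative $F'(x)u=(Au,-\epsilon\langle Hx,u\rangle)$ is injective. We have $\|F'(0)^\dagger\|=1$ and $F'(0)^\dagger F(0)=-b$. The Lipschitz constant of $F'$ is $\epsilon\|H\|$. All difference quotients of $f_0'$ and $f'$ are at least $L_0$, so $(h_3)$ holds once $\epsilon\|H\|\le L_0$.

Uniformly on $D$,

$$F'(x)^*F'(x)=A^2+O(\epsilon^2),\qquad F'(x)^*F(x)=A^2(x-b-Kx)+O(\epsilon^2).$$

The second formula locates the solutions. Together the formulas show that $F'(x)^\dagger F(x)$ is bounded, so the last component of $r(x)$ is $1/\epsilon+O(\epsilon)$. Since $F'(x)^*r(x)=0$,

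$$F'(y)^\dagger r(x)=(F'(y)^*F'(y))^{-1}(F'(y)-F'(x))^*r(x)=-(K+O(\epsilon^2))(y-x).$$

This proves (1.2) for small $\epsilon$. ∎

**Proposition 3.4.** *Let $V$ be a Euclidean space and $\ell\ge N$. On $V^{\ell+1}$, with blocks numbered $0,\dots,\ell$, let $J$ be block tridiagonal and let $A$ be block diagonal and positive definite. Suppose that $\|J\|\le\kappa$, that $AJA^{-1}$ is symmetric, and that $\operatorname{cond}A\le\chi$. Let $b_0\in V$ be a unit vector and $\xi=(I-J)^{-1}(b_0,0,\dots,0)$. Then, for every admissible $\beta$,*

$$E_N^0(\beta,\chi)\ge\beta\Big(\sum_{j\ge N}\|\xi_j\|^2\Big)^{1/2}.$$

*Proof.* By scaling and continuity, we may assume that $\|J\|<\kappa$ and that the smallest eigenvalue of $A$ is $1$. Let $p=\dim V$ and $d>2pN$. Take independent Haar distributed orthogonal $d\times d$ matrices $Q_0,\dots,Q_\ell$. Fix a unit vector $e_{-1}\in\mathbb R^d$ and put $e_j=Q_je_{j-1}$.

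On $(V\otimes\mathbb R^d)^{\ell+1}$ define a block tridiagonal $K$ by

$$K_{jj}=J_{jj}\otimes I,\qquad K_{j,j-1}=J_{j,j-1}\otimes Q_j,\qquad K_{j-1,j}=J_{j-1,j}\otimes Q_j^*.$$

This is the conjugate of $J\otimes I$ by the orthogonal map $\operatorname{diag}(I\otimes Q_j\cdots Q_0)$, which commutes with $A\otimes I$. So Lemma 3.3 applies to $K$, $A\otimes I$ and $b=\beta(b_0\otimes e_0,0,\dots,0)$. Moreover,

$$(I-K)^{-1}b=\beta(\xi_j\otimes e_j)_{j=0}^\ell.\tag{3.2}$$

Fix an algorithm and its seed. An evaluation at $x$ is determined by $b$ and $Kx$. It is therefore determined by at most $2p$ products of $Q_j$ or $Q_j^*$ with known vectors, for each $j$. In each evaluation we disclose these products in the order $j=\ell,\ell-1,\dots,0$.

At any moment, the information about $Q_j$ is its restriction to a known subspace of dimension at most $2pN$. Conditionally on the past, the $Q_j$ are independent, and each is uniform among the orthogonal maps with that restriction. This follows by induction from the invariance of Haar measure, since each product involves one matrix and a vector determined by the past.

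Let $\Pi_j^t$ be the orthogonal projection onto the known subspace for $Q_j$ after $t$ evaluations. Put $\delta_t=\mathbb E\|\Pi_t^te_{t-1}\|^2$, so that $\delta_0=0$.

Stop evaluation $t+1$ after the products for $Q_{t+1}$ and before those for $Q_t$. Condition on the past and on $Q_0,\dots,Q_{t-1}$. Then $\Pi_{t+1}^{t+1}$ and $Q_t\Pi_t^te_{t-1}$ are fixed. The vector $e_t-Q_t\Pi_t^te_{t-1}$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d-2pN$. Hence

$$\delta_{t+1}\le\delta_t+\frac{2pN}{d-2pN},\qquad\text{so}\qquad\delta_N\le\frac{2pN^2}{d-2pN}.$$

Finally, condition on all disclosed products and on $Q_0,\dots,Q_{N-1}$. The output is then fixed. For $j\ge N$, the conditional mean of $e_j$ is $Q_j\Pi_j^N\cdots Q_N\Pi_N^Ne_{N-1}$, whose norm is at most $\|\Pi_N^Ne_{N-1}\|$. The mean square distance from the output to (3.2) is at least the expected conditional variance, and hence at least

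$$\beta^2(1-\delta_N)\sum_{j\ge N}\|\xi_j\|^2.$$

Average over the seed and bound the average over the $Q_j$ by the worst case. Then let $\epsilon\to0$ and $d\to\infty$. ∎

We now construct the extremal chain.

**Proposition 3.5.** *For each $\theta>0$ there are $c>0$ and $N_0$, depending only on $\kappa$ and $\theta$, such that*

$$E_N^0(\beta,e^{\theta N})\ge c\beta N^{-1/2}\rho^N$$

*for all admissible $\beta$ and all $N\ge N_0$.*

*Proof. Step 1: the chain.* Put

$$a_\pm(y)=\frac{(1\pm\nu y)^2}{2(1+\nu^2)}.$$

On the closed unit disc, $|a_+|+|a_-|\le1$. By Rouché's theorem, the equation

$$\omega=\kappa\big(a_+(y)+a_-(y)\omega^2\big)\tag{3.3}$$

has exactly one root $\omega(y)$ with $|\omega|<1$. This root is holomorphic near the closed disc, and $|\omega|\le\kappa$ on that disc.

Take $Y,A_0$ from Lemma 2.1 with $\Psi=\omega^N$ and $\eta=\pi/(2\nu N)$. Then $\operatorname{cond}A_0\le e^{\pi\nu N/2}\le e^{\theta N}$. Regard the space $V$ on which these matrices act as a real Euclidean space. On square summable sequences $(x_j)_{j\ge0}$ in $V$, define

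$$(Jx)_j=\kappa\big(a_+(Y)x_{j-1}+a_-(Y)x_{j+1}\big),\qquad x_{-1}=0.$$

With $A=\operatorname{diag}(A_0,A_0,\dots)$, the operator $AJA^{-1}$ is symmetric, because $A_0YA_0^{-1}$ is skew. Furthermore,

$$\langle Jx,z\rangle=\frac{\kappa}{2(1+\nu^2)}\sum_\pm\sum_j\big\langle(I\pm\nu Y)x_{j\mp1},(I\pm\nu Y^*)z_j\big\rangle.$$

The parallelogram law gives $\sum_\pm\|(I\pm\nu Y)v\|^2\le2(1+\nu^2)\|v\|^2$, and likewise for $Y^*$. So $\|J\|\le\kappa$ by the Cauchy-Schwarz inequality.

For a unit vector $v$, put $\xi_j=\omega(Y)^jv$. This sequence is square summable, since $\|\omega(Y)\|\le\kappa$. By (3.3), $(I-J)\xi$ is supported in block $0$, and its norm lies in $(0,2]$. The Neumann series shows that the solutions for finite sections of $J$, with this right-hand side, converge to $\xi$. Proposition 3.4 and (2.1) therefore give

$$E_N^0(\beta,e^{\theta N})\ge\frac\beta2\|\omega(Y)^N\|\ge\frac{c_0\beta}2e^{\pi\nu N/2}|S_N|,\tag{3.4}$$

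where

$$S_N=\eta\sum_j(-1)^jg_N(ij\eta),\qquad g_N(w)=\Big(\frac{\sinh w}w\Big)^2\omega(\tan w)^N.$$

*Step 2: a contour integral.* Define $\sigma\in(0,\pi/4]$ by $\cot2\sigma=\gamma$. In the strip $|\operatorname{Re}w|\le\sigma$ we have $|\tan w|\le1$ and $g_N(w)=O(|w|^{-2})$. Integrate $g_N(w)/\sinh(2\nu Nw)$ around rectangles with vertical sides $\operatorname{Re}w=\pm\sigma$ and horizontal sides midway between poles. The residue theorem gives

$$S_N=\frac12\int_{\mathbb R}\frac{g_N(w)+g_N(-w)}{\sinh(2\nu Nw)}\,dt,\qquad w=\sigma+it.\tag{3.5}$$

On this line, $y=\tan w$ satisfies

$$\operatorname{Re}y=\frac{\sin2\sigma}{\cos2\sigma+\cosh2t},\qquad|y|^2=1-2\gamma\operatorname{Re}y.$$

Substituting the value of $\gamma$, we obtain

$$e^\psi|a_+(y)|+e^{-\psi}|a_-(y)|=\cosh\psi+\nu\sinh\psi\operatorname{Re}y.\tag{3.6}$$

Let $y_*=\tan\sigma$, so that

$$\nu(1-y_*^2)=(1-\nu^2)y_*\tanh\psi.\tag{3.7}$$

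Consider the numbers $\cosh\psi+\nu y_*\sinh\psi$ and $\cosh\psi-\nu y_*^{-1}\sinh\psi$. By (3.7), their product is $1$ and their sum is the left side of (1.3). The first number exceeds $1$, so it equals $1/\kappa$. Now (3.3) and (3.6) show that $\omega(y_*)=e^{-\psi}$.

By (3.6), at every point of the line the right side of (3.3) maps the disc $|\omega|\le e^{-\psi}$ into itself. The root therefore lies in this disc, and

$$|\omega(y)|\le e^{-\psi}\big(1-\kappa\nu\sinh\psi\,(y_*-\operatorname{Re}y)\big)\le e^{-\psi}\big(1-c_1\min\{t^2,1\}\big)\tag{3.8}$$

for some $c_1>0$.

Uniqueness in (3.3) also gives $\omega(-y)=\omega(y)a_-(y)/a_+(y)$, since $|a_-/a_+|<1$ for $\operatorname{Re}y>0$. Together with (3.8), this shows that $\sup|\omega(-y)|<e^{-\psi}$ on the line.

*Step 3: the saddle point.* Near $\sigma$ put $\Phi(w)=\log\omega(\tan w)-2\nu w$. Implicit differentiation of (3.3), followed by (3.7), gives

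$$\frac{\omega'(y_*)}{\omega(y_*)}=\frac{2\nu(\nu y_*+\tanh\psi)}{(1+\nu^2y_*^2)\tanh\psi+2\nu y_*}=\frac{2\nu}{1+y_*^2}.$$

Thus $\Phi'(\sigma)=0$. The number $\Phi''(\sigma)$ is real, and it is positive by (3.8).

In (3.5), drop $g_N(-w)$ and replace $1/\sinh(2\nu Nw)$ by $2e^{-2\nu Nw}$. By Step 2, the resulting errors are exponentially smaller than $e^{N\Phi(\sigma)}$. Laplace's method yields

$$S_N\sim\Big(\frac{\sinh\sigma}\sigma\Big)^2\sqrt{\frac{2\pi}{N\Phi''(\sigma)}}\;e^{-N(\psi+2\nu\sigma)}.$$

Insert this in (3.4) and use $\pi/2-2\sigma=\arctan\gamma$. ∎

The matching upper bound comes from an extremal problem for polynomials.

**Proposition 3.6.** *Let $\theta>0$. There are real polynomials $p_N$ of degree at most $N$ with $p_N(1)=1$, and numbers $\varepsilon_N$ with $\limsup\varepsilon_N^{1/N}\le\rho$, having the following property. If $\|K\|\le\kappa$ and $AKA^{-1}$ is symmetric for an invertible $A$ with $\operatorname{cond}A\le e^{\theta N}$, then $\|p_N(K)\|\le\varepsilon_N$.*

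*Proof.* If $\theta\ge\pi/2$, then $\rho=\kappa$ and we take $p_N(z)=z^N$. Assume $\theta<\pi/2$. Put $\chi=e^{\theta N}$, $a=1/\kappa$ and $\tau=(1-\nu^2)/(1+\nu^2)$.

*Step 1: duality.* For a real polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Define a norm on real polynomials by

$$\|P\|_*=\inf_Q\Big\{\|Q\|_1+\chi\max_{[-1,1]}|P-Q|\Big\}.$$

The spectral theorem gives $\|P(K/\kappa)\|\le\|P\|_*$. Let $P_N$ minimize $\|P\|_*$ subject to $\deg P\le N$ and $P(a)=1$. Set $\varepsilon_N=\|P_N\|_*\le1$ and $p_N(z)=P_N(z/\kappa)$.

By the Hahn-Banach theorem, the functional $P\mapsto\varepsilon_NP(a)$ on polynomials of degree at most $N$ extends to all polynomials with norm $1$. Since $\|P\|_*\le\chi\max_{[-1,1]}|P|$, the extension is integration against a signed measure $\mu$ on $[-1,1]$ of total variation at most $\chi$. Its moments satisfy $|\mu_j|\le\|z^j\|_*\le1$ for all $j$, and $\mu_j=\varepsilon_Na^j$ for $j\le N$.

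Consequently, the function

$$\Psi_N(z)=\varepsilon_N-(z-a)\int\frac{d\mu(x)}{z-x}$$

is holomorphic off $[-1,1]$, is $O(z^{-N-1})$ at infinity, and has $\Psi_N(a)=\varepsilon_N$. It satisfies

$$|\Psi_N(z)|\le1+\frac{\chi|z-a|}{\operatorname{dist}(z,[-1,1])},\qquad\text{and}\qquad|\Psi_N(z)|\le1+\frac{|z-a|}{|z|-1}\ \text{ if }|z|>1.\tag{3.9}$$

*Step 2: a change of variable.* For $v\notin[-1,1]$ put

$$\phi(v)=\frac{v^2+\tau+\sqrt{v^2-1}\sqrt{v^2-\tau^2}}{(1+\tau)v},$$

where both roots are asymptotic to $v$ at infinity. Then

$$\phi+1/\phi=(1+\nu^2)v+(1-\nu^2)/v.$$

The function $\phi$ is odd and increases from $1$ to $\infty$ on $(1,\infty)$. By (1.3), $\phi(\cosh\psi)=a$.

From the upper half-plane, $\phi$ extends continuously to $\mathbb R$; at $0$ its numerator is $O(v^2)$. For $\tau\le|v|\le1$, the boundary values have modulus $1$ and nonnegative imaginary part. All other boundary values are real. At infinity, $\phi(v)=2v/(1+\tau)+O(1/v)$. The minimum principle gives $\operatorname{Im}\phi>0$ in the upper half-plane. By symmetry, $\phi$ omits $[-1,1]$.

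*Step 3: the estimate.* Fix $0<\delta<a-1$, and put $z(\zeta)=(1+\delta)\phi(\frac12(\zeta+\zeta^{-1}))$ for $|\zeta|>1$. Define $\psi_\delta>0$ by $z(e^{\psi_\delta})=a$.

For small $s\in(0,\psi_\delta)$, continuity gives $|z(e^{s+i\vartheta})|\ge1+\delta/2$ whenever $|\cos\vartheta|\ge\tau$. By (3.9), $\log|\Psi_N(z(e^{s+i\vartheta}))|$ is at most $C$ for these $\vartheta$, and at most $\theta N+C$ for all $\vartheta$. Here $C$ is independent of $N$. Apply Lemma 2.2 to $\zeta^N\Psi_N(z(e^s\zeta))$ to get

$$\log\varepsilon_N+N(\psi_\delta-s)\le\theta N\,m_{\psi_\delta-s}\{|\cos\vartheta|<\tau\}+C.$$

Divide by $N$. Let $N\to\infty$, then $s\to0$, and then $\delta\to0$. Since $\psi_\delta\to\psi$ and $2\theta/\pi=\nu$, we obtain

$$\limsup N^{-1}\log\varepsilon_N\le-\psi+\nu\arctan\gamma.\qquad∎$$

**Proposition 3.7.** *For fixed $N\ge1$, $\theta>0$ and $\Gamma\ge0$,*

$$\limsup_{\beta\to0}\frac{E_N(\beta,\infty)}\beta\le\frac{\kappa^N}{1-\kappa^2},\qquad\limsup_{\beta\to0}\frac{E_N^\Gamma(\beta,e^{\theta N})}\beta\le\frac{\varepsilon_N}{1-\kappa}.$$

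*Proof.* Normalize $x_0=0$ and $\|F'(0)^\dagger\|=1$. By $(h_3)$, $F'$ is Lipschitz on $U(0,R/4)$ with a constant $L$ depending only on $f$ and $R$. All $O$-terms below are uniform over the class in question.

*Step 1: a contraction.* Let $W=(\operatorname{Ker}F'(0))^\perp$ and $B_y=F'(y)|_W$. For small $y$ and $w\in W$ we have $\|B_yw\|\ge(1-L\|y\|)\|w\|$. So $B_y$ is injective, and by $(h_2)$ it has the same range as $F'(y)$. Hence $F'(y)^\dagger v$ is the orthogonal projection of $B_y^\dagger v\in W$ onto $(\operatorname{Ker}F'(y))^\perp$.

If $u\in\operatorname{Ker}F'(y)$, its projection onto $W$ is $F'(0)^\dagger(F'(0)-F'(y))u$, of norm at most $L\|y\|\|u\|$. It follows that

$$\|B_y^\dagger v\|\le(1-L^2\|y\|^2)^{-1/2}\|F'(y)^\dagger v\|.\tag{3.10}$$

Let $T(y)=y-B_y^\dagger F(y)$ be the Gauss-Newton map of $F|_W$. Its fixed points near $0$ are least squares solutions for $F$, and $\|T(0)\|=\beta$. For small $x,y\in W$, Taylor's formula and $F(x)=r(x)+B_x(x-T(x))$ give

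$$T(x)-T(y)=B_y^\dagger r(x)+O\big(\|y-x\|(\|y-x\|+\|y-T(x)\|)\big).\tag{3.11}$$

Let $\mathcal B$ be the closed ball in $W$ with center $0$ and radius $2\beta/(1-\kappa)$. Taking $x=0$ in (3.11) and using (1.2) and (3.10), we see that $T(\mathcal B)\subseteq\mathcal B$ for small $\beta$. The same estimates then show that $T$ is a contraction on $\mathcal B$, with a constant $\kappa_\beta=\kappa+O(\beta)$ common to the whole class. Let $x^*$ be its fixed point, so that $\|x^*\|\le\beta/(1-\kappa_\beta)$.

*Step 2: the first bound.* We use the familiar ball enclosure for contractions; see [13]. The inequality $\|T(0)-x^*\|\le\kappa_\beta\|x^*\|$ is equivalent to

$$\Big\|x^*-\frac{T(0)}{1-\kappa_\beta^2}\Big\|\le\frac{\kappa_\beta\,\beta}{1-\kappa_\beta^2}.$$

One evaluation gives $W$ and the point $T(0)/(1-\kappa_\beta^2)\in\mathcal B$. Applying $T$ to this point $N-1$ times proves the first bound.

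*Step 3: the second bound.* Assume (3.1) and $\operatorname{cond}F'(0)\le e^{\theta N}$. Constants may now depend on $N$, $\theta$ and $\Gamma$. Define a symmetric $H$ on $W$ by $\langle Hu,v\rangle=-\langle r(0),F''(0)[u,v]\rangle$. Put $M=B_0^*B_0$ and $K=M^{-1}H$. By (3.1),

$$(B_y^*B_y)B_y^\dagger r(0)=(B_y-B_0)^*r(0)=-Hy+O(\|y\|^2).$$

Here $B_y^*B_y=M+O(\|y\|)$, $\|M^{-1}\|=1$ and $B_y^\dagger r(0)=O(\|y\|)$. Hence $B_y^\dagger r(0)=-Ky+O(\|y\|^2)$. Letting $y\to0$ in (1.2) and (3.10) gives $\|K\|\le\kappa$. So Proposition 3.6 applies to $K$, with $A=M^{1/2}$.

By (3.11), $T(y)=T(0)+Ky+O(\beta^2)$ on $\mathcal B$. Therefore $T^j(0)-x^*=-K^jx^*+O(\beta^2)$ for $j\le N$. Write $p_N(z)=\sum_j\alpha_jz^j$ and return

$$\hat x=\sum_{j=0}^N\alpha_jT^j(0).$$

This uses $N$ evaluations. Since $\sum_j\alpha_j=1$, we have $\hat x-x^*=-p_N(K)x^*+O(\beta^2)$. ∎

We can now state the main result.

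**Theorem 3.8.** *Let $0<\kappa<1$, and let $f_0,f$ satisfy $(h_4)$ and $(h_5)$. Let $\theta>0$ and $\Gamma\ge0$, and define $\rho$ by* (1.4).

(a) *There are $c>0$ and $N_0$, depending only on $\kappa$ and $\theta$, such that for all admissible $\beta$ and all $N\ge N_0$,*

$$E_N(\beta,e^{\theta N})\ge E_N^\Gamma(\beta,e^{\theta N})\ge c\beta N^{-1/2}\rho^N.$$

(b) *On the subclass* (3.1), *this rate is exact as $\beta\to0$:*

$$\lim_{N\to\infty}\Big(\limsup_{\beta\to0}\frac{E_N^\Gamma(\beta,e^{\theta N})}\beta\Big)^{1/N}=\rho.$$

(c) *If $\theta<\pi/2$, then $\rho<\kappa$. If $\theta\ge\pi/2$, then $\rho=\kappa$ and $E_N(\beta,e^{\theta N})^{1/N}\to\kappa$ for every admissible $\beta$. In the latter case the Gauss-Newton method has the optimal rate.*

(d) *For every $N\ge1$ and every admissible $\beta$,*

$$\frac{\beta\kappa^N}{1-\kappa^2}\le E_N(\beta,\infty)\le\lambda^{-1/\kappa}\frac{\beta\kappa^N}{1-\kappa}.$$

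*Moreover, $E_N(\beta,\infty)/\beta\to\kappa^N/(1-\kappa^2)$ as $\beta\to0$.*

*Proof.* Parts (a) and (b) follow from Propositions 3.5–3.7.

For (c), suppose first that $\theta\ge\pi/2$. Then $\nu=1$, $\gamma=0$ and $e^{-\psi}=\kappa$, so the claim follows from (a) and Proposition 3.2.

Now fix $\theta<\pi/2$ and let $\tau=(1-\nu^2)/(1+\nu^2)$. Regard $s=\log(1/\kappa)$ and $\log(1/\rho)$ as functions of $\psi$. Both vanish at $\psi=0$. With $v=\cosh\psi$, differentiation of (1.3) and (1.4) gives

$$\frac{ds}{d\psi}=\frac{v^2-\tau}{v\sqrt{v^2-\tau^2}},\qquad\frac{d\log(1/\rho)}{d\psi}=\frac{v^2-\tau}{v^2-\tau^2}.$$

Consequently,

$$\frac{d\log(1/\rho)}{ds}=\Big(1-\frac{\tau^2}{\cosh^2\psi}\Big)^{-1/2}>1,\tag{3.12}$$

and so $\rho<\kappa$.

In (d), the upper bounds are Propositions 3.2 and 3.7. For the lower bound take $V=\mathbb R$. Let $B$ be the matrix of order $\ell+1$ whose nonzero entries are

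$$B_{00}=\kappa,\qquad B_{10}=\sqrt{1-\kappa^2},\qquad B_{j+1,j}=1\quad(1\le j<\ell).$$

Its nonzero columns are orthonormal, so $\|B\|=1$. For $0<q<1$, Proposition 3.4 applies to

$$J=\kappa\big((1-q)B+qB^*\big),\qquad A=\operatorname{diag}\big((q/(1-q))^{j/2}\big),\qquad b_0=1.$$

As $q\to0$, we have $\xi_j\to\kappa^j/\sqrt{1-\kappa^2}$ for $1\le j\le\ell$. Letting $\ell\to\infty$ gives the bound. ∎

**Remark 3.9.** The examples have large residuals, and their dimension grows with $N$. Both features are allowed by (H). In (b), how small $\beta$ must be depends on $N$. For $\theta<\pi/2$, the lower bound (a) holds on the whole class, but we do not claim that it is attained without (3.1). □

## 4. SPECIAL CASES AND APPLICATIONS

The quotient $\log\rho/\log\kappa$ measures how many Gauss-Newton steps one optimally used evaluation is worth, in the setting of Theorem 3.8(b).

**Corollary 4.1.** *For $0<\kappa<1$ and $0<\theta<\pi/2$,*

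$$1<\frac{\log\rho}{\log\kappa}<\frac\pi{4\theta}+\frac\theta\pi.$$

*For fixed $\theta$, the upper bound is the limit as $\kappa\to1$. For fixed $\kappa$, we have $\rho\to\kappa/(1+\sqrt{1-\kappa^2})$ as $\theta\to0$.*

*Proof.* The right side of (3.12) decreases strictly in $\psi$. Its value at $\psi=0$ is $(1+\nu^2)/(2\nu)=\pi/(4\theta)+\theta/\pi$. Integration proves the first two claims. If $\theta\to0$, then $\cosh\psi\to1/\kappa$ and $\nu\arctan\gamma\to0$, which proves the last. ∎

Thus the Chebyshev speed-up, which is unbounded as $\kappa\to1$, is replaced by a bounded one for every $\theta>0$. For $\kappa=0.9$, formula (1.4) gives these rates.

| $\theta$ | $\to0$ | $\pi/20$ | $\pi/4$ | $\ge\pi/2$ |
|---|---|---|---|---|
| $\rho$ | $0.627$ | $0.717$ | $0.877$ | $0.9$ |

Finally, consider the Lipschitz majorants used in [1],

$$f_0(t)=\frac{L_0}2t^2-t,\qquad f(t)=\frac L2t^2-t,\qquad0<L_0\le L,$$

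with $R=1/L$. If $L\beta\le(1-\kappa)^2/2$, then $\beta$ is admissible with $\lambda=\kappa$, and Theorem 3.8(d) reads

$$\frac{\beta\kappa^N}{1-\kappa^2}\le E_N(\beta,\infty)\le\kappa^{-1/\kappa}\frac{\beta\kappa^N}{1-\kappa}.$$

The upper bound is achieved by (1.1), and neither bound involves $L_0$. However small $L_0/L$ is, an a priori estimate valid on this class can improve Proposition 3.2 by at most the factor $(1+\kappa)\kappa^{-1/\kappa}$, whichever algorithm it concerns. This factor is independent of $N$ and tends to $2$ as $\kappa\to1$.
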